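\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\logistic}{logistic}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{The Exact Limitation of Capsule Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capsule networks connect their layers by routing algorithms. Peer, Stabinger and Rodr\'iguez-S\'anchez proved that, without a bias, both \emph{routing-by-agreement} and \emph{EM-routing} give the same activations for an input and its negative. We show that both algorithms have further limitations, and we determine which functions they can approximate. For routing-by-agreement with output capsules of dimension $m$, these are the even functions whose positive superlevel sets have genus at most $m$. EM-routing with $4\times4$ poses is blind to a three-dimensional group of transformations, which shrinks to a group of order $384$ if the variances are regularized. Away from degenerate inputs, every continuous function invariant under this group can be approximated. We also prove that a bias makes both kinds of network universal, again away from degenerate inputs for EM-routing. All results hold at constant depth and for any number of routing iterations.
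\end{abstract}

\section{Introduction}
A capsule is a group of neurons that describes an entity by a pose and by an activation, which measures whether the entity is present \cite{hinton11}. The capsules of one layer make predictions for those of the next, and a routing algorithm decides how much weight each prediction receives. The two standard choices are routing-by-agreement (RBA) for vector capsules \cite{sabour} and EM-routing for matrix capsules \cite{hinton18}.

Peer et al.\ \cite{peer} proved that no stack of such layers can tell an input from its negative. Bias-free capsule networks are therefore not universal approximators, and the authors proposed a bias term to break the symmetry. Their theorems give one necessary condition for approximation. They do not say whether the sign is all that is lost, or whether the bias restores universality.

The obstacle to a converse is the routing itself. Upper-level capsules compete for lower-level capsules, so adding one capsule changes the outputs of all others. Subnetworks cannot simply be placed side by side, as they are in the classical approximation proofs. We construct layers in which this competition has an explicit limit.

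Our contributions are the following.
\begin{itemize}
\item We characterize the functions that RBA networks approximate at any depth of at least three (Theorem~\ref{thm:rba}). Besides evenness there is exactly one further condition, which is topological. For example, two concentric spheres in $\R^D$ can be classified if and only if the output capsules have dimension at least $D$.
\item For EM-routing we replace the group $\{\pm\mathrm{Id}\}$ of \cite{peer} by the full symmetry group. We prove that on nondegenerate inputs, seven layers approximate every continuous invariant function (Theorem~\ref{thm:em}).
\item We prove universality for the biases proposed in \cite{peer} (Theorems~\ref{thm:rbabias} and~\ref{thm:embias}). For RBA two layers suffice, which is optimal.
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:limit} treats networks without a bias and Section~\ref{sec:bias} networks with a bias. Section~\ref{sec:tasks} applies the theorems to two tasks, and Section~\ref{sec:conclusion} concludes.

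\section{Related Work}\label{sec:related}
The closest work is \cite{peer}. Our Lemma~\ref{lm:inv} extends its induction over the routing iterations to a larger group. Lenssen et al.\ \cite{lenssen} designed a different routing algorithm with equivariant poses and invariant activations for a prescribed group. We ask which group has this property for the original algorithm. Gritzman \cite{gritzman} stabilized EM-routing by, among other changes, adding a constant to the variances, and we cover the algorithm with and without this constant. Paik et al.\ \cite{paik} questioned the benefit of routing empirically, and Mitterreiter et al.\ \cite{mitter} analyzed vanishing gradients in deep capsule networks. Ganev et al.\ \cite{ganev} proved universality for networks with radial activations, a family that includes the squashing function. Their networks have biases and no routing, and their construction uses a step activation. We know of no earlier description of the functions approximable with RBA or EM-routing.

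Several of our tools are standard. Polynomials are extracted from an activation function by differentiating in the weights, as in Leshno et al.\ \cite{leshno}. Invariant universality is reduced to separation of orbits by the Stone--Weierstrass theorem, as for example in Keriven and Peyr\'e \cite{keriven}. Encoding an unordered family of vectors by a product of linear forms is classical invariant theory. The genus goes back to Krasnosel'skii \cite{kras}.

\section{The exact limitation of capsule networks}\label{sec:limit}

\subsection{Notation}
A layer has $I$ lower-level capsules, indexed by $i$, and $J$ upper-level capsules, indexed by $j$. As in \cite{peer}, a network is a stack of fully connected routing layers, and its input $x$ consists of the lowest capsules. Its \emph{depth} is the number of routing layers. The number $r\ge1$ of routing iterations is arbitrary and fixed.

Let $K$ be a compact set of inputs. A continuous $f:K\to[0,1]^k$ is \emph{approximable at depth $\ell$} if it is a uniform limit of the output activations of depth-$\ell$ networks with exactly $k$ output capsules. The number of hidden capsules is unrestricted. All limits below are uniform on $K$. We write $e_1,e_2,\dots$ for the standard basis vectors and $\one$ for the all-ones vector.

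We use the Stone--Weierstrass theorem in the following form. The closure of a unital subalgebra of $C(K)$ consists of the continuous functions that agree on every pair of points which the algebra does not separate.

\subsection{Routing-by-agreement}
The input $x\in\R^D$ is the concatenation of the lowest capsule vectors. A layer forms the predictions $\hat u_{j|i}=W_{ij}u_i$ from its input vectors $u_i$, sets $b_{ij}=0$, and repeats $r$ times
\[
c_{ij}=\frac{e^{b_{ij}}}{\sum_l e^{b_{il}}},\qquad s_j=\sum_i c_{ij}\hat u_{j|i},\qquad v_j=\sq(s_j),\qquad b_{ij}\gets b_{ij}+v_j\cdot\hat u_{j|i}.
\]
Here $\sq(s)=\|s\|s/(1+\|s\|^2)$ is an odd homeomorphism onto the open unit ball. The activations are the norms $\|v_j\|$. Output capsules have dimension $m$, and hidden capsules may have any fixed dimensions. Since $|b_{ij}|\le r\|\hat u_{j|i}\|$, we have for fixed $J$
\begin{equation}\label{eq:uniform}
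\max_{i,j}|c_{ij}-1/J|\to0\quad\text{whenever}\quad\max_{i,j}\|\hat u_{j|i}\|\to0.
\end{equation}

Call a set of real functions on $K$ \emph{available at depth $\ell$} if the following holds for each list $y_1,\dots,y_J$ of its members, with repetitions allowed, and each $\eta>0$. There are a depth-$\ell$ network with $J$ top capsules and a constant $C$ such that $|Cv_j\cdot e_1-y_j|<\eta$ on $K$ for all $j$.

\begin{lemma}\label{lm:rbalayer}
(a) The functions $|h|h$, with $h$ a linear form, are available at depth $1$.

(b) Let $y_1,\dots,y_d$ be available at depth $\ell$, and let $w_{aj}$ be vectors. Then the maps $\sq(\sum_a y_aw_{aj})$, $j=1,\dots,J$, are jointly a limit of output vectors of networks of depth $\ell+1$.
\end{lemma}
\begin{proof}
(a) Write $h_j(x)=\sum_i h_{ij}(u_i)$ and take $\hat u_{j|i}=\tau Jh_{ij}(u_i)e_1$. As $\tau\downarrow0$, \eqref{eq:uniform} gives $s_j/\tau\to h_je_1$. Hence $v_j/\tau^2\to|h_j|h_je_1$.

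(b) Realize $N$ copies of each $y_a$ with error below $1/N$. A copy $\tilde y_a$ predicts $(J/N)\tilde y_aw_{aj}$ for capsule $j$. As $N\to\infty$, \eqref{eq:uniform} gives $s_j\to\sum_a y_aw_{aj}$.
\end{proof}

\begin{lemma}\label{lm:odd}
Let $K=-K$ and $\ell\ge3$. Any odd continuous maps $F_1,\dots,F_k$ from $K$ to the open unit ball of $\R^m$ are jointly a limit of output vectors of depth-$\ell$ networks.
\end{lemma}
\begin{proof}
The function $\phi(t)=|t|t/(1+t^2)$ is odd and strictly increasing. Start with the functions $|x_a|x_a$ and apply $\phi$ to each of them $\ell-3$ times. By Lemma~\ref{lm:rbalayer}, this gives an odd continuous injection $E:K\to\R^D$ whose coordinates are available at depth $\ell-2$. The functions $\phi(w\cdot E)$, $w\in\R^D$, are then available at depth $\ell-1$.

We claim that their span is dense in the odd continuous functions on $K$. On an interval $[-T,T]$ and for small $\tau>0$,
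\[
\phi(\tau t)=\sum_{p\ge1}(-1)^{p-1}\tau^{2p}\sign(t)t^{2p}.
\]
Subtract the first $p-1$ terms, divide by $\tau^{2p}$, and let $\tau\to0$. By induction, the closed span of the dilates of $\phi$ contains every $\sign(t)t^{2p}$ with $p\ge1$. By Stone--Weierstrass on $[0,T]$, it contains all odd continuous functions. So the closed span of the $\phi(w\cdot E)$ contains all odd powers of $w\cdot E$, and by polarization all odd polynomials in $E$. These are dense in the odd continuous functions, since $E$ is an odd homeomorphism onto its image.

Now approximate the coordinates of $\sq^{-1}\circ F_j$ and apply Lemma~\ref{lm:rbalayer}(b).
\end{proof}

The \emph{genus} $\gamma(Z)$ of a compact set $Z=-Z$ is the least $m$ for which there is an odd continuous map $Z\to\R^m\setminus\{0\}$. We put $\gamma(\emptyset)=0$, and $\gamma(Z)=\infty$ if $0\in Z$.

\begin{theorem}\label{thm:rba}
Let $K=-K$ be compact and $\ell\ge3$. A continuous $f:K\to[0,1]^k$ is approximable at depth $\ell$ by bias-free RBA networks with output dimension $m$ if and only if $f$ is even and
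\[
\gamma(\{x\in K:f_j(x)\ge t\})\le m\qquad\text{for all $j$ and all $t>0$.}
\]
Both conditions remain necessary if the depth is unbounded.
\end{theorem}
\begin{proof}
The output vectors of a network are continuous. They are also odd \cite[Lemma 4]{peer}: by induction over the iterations, negating the input negates $\hat u_{j|i}$, $s_j$ and $v_j$ and preserves $b_{ij}$. So a limit $f$ of activations is even. If $\bigl|\|v_j\|-f_j\bigr|<t$ on $K$, then $v_j$ has no zero on $\{f_j\ge t\}$, and this set has genus at most $m$.

Conversely, fix $t\in(0,1)$ and choose odd continuous maps $g_j$ from $\{f_j\ge t\}$ to the unit sphere of $\R^m$. Put $F_j=(f_j-t)g_j$ on this set and $F_j=0$ elsewhere. Then $F_j$ is odd and continuous, $\|F_j\|\le1-t$, and $\bigl|\|F_j\|-f_j\bigr|\le t$. Apply Lemma~\ref{lm:odd} and let $t\to0$.
\end{proof}

\subsection{EM-routing}
An input $x$ now consists of $I\ge2$ capsules $(a_i,M_i)$ with $a_i\in(0,1]$ and $M_i\in\R^{n\times n}$, where $n\ge2$. Put $A=\sum_i a_i$ and $\pi_i=a_i/A$. Fix $\lambda>0$ and $\varepsilon\ge0$. A layer forms the votes $V_{ij}=M_iW_{ij}$, sets $R_{ij}=1/J$, and repeats $r$ times
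\begin{gather*}
S_j=\sum_i a_iR_{ij},\qquad w_{ij}=\frac{a_iR_{ij}}{S_j},\qquad \mu_j=\sum_i w_{ij}V_{ij},\qquad (\sigma_j^h)^2=\varepsilon+\sum_i w_{ij}(V_{ij}^h-\mu_j^h)^2,\\
L_j=\sum_h\log\sigma_j^h,\qquad \hat a_j=\logistic\bigl(\lambda(\beta_j-S_j(\kappa_j+L_j))\bigr),\\
p_{ij}=\exp\Bigl(-L_j-\sum_h\frac{(V_{ij}^h-\mu_j^h)^2}{2(\sigma_j^h)^2}\Bigr),\qquad R_{ij}\gets\frac{\hat a_jp_{ij}}{\sum_l\hat a_lp_{il}}.
\end{gather*}
The index $h$ runs over the $n^2$ matrix entries, and the output capsules are $(\hat a_j,\mu_j)$. The parameters $\beta_j$ and $\kappa_j$ are the learned values $\beta_a$ and $n^2\beta_u$ of capsule $j$. The case $\varepsilon=0$ is the algorithm analyzed in \cite{peer}, and $\varepsilon>0$ is the variance floor of \cite{gritzman}.

For $\varepsilon=0$, the layer is defined exactly when, for each $j$ and $h$, the numbers $V_{1j}^h,\dots,V_{Ij}^h$ are not all equal. In both cases the layer is continuous in its input and parameters, on an open domain. Networks that approximate a function on $K$ are required to be defined on all of $K$. Call an input \emph{regular} if some pose is nonzero (for $\varepsilon>0$), or if no pose has a zero row (for $\varepsilon=0$).

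Let $G$ be the group of matrices $P\operatorname{diag}(d_1,\dots,d_n)$, where $P$ is a permutation matrix and
\[
|d_1|=\dots=|d_n|=1\quad\text{if }\varepsilon>0,\qquad\qquad |d_1\cdots d_n|=1\quad\text{if }\varepsilon=0.
\]
Write $x\sim x'$ if there is $g\in G$ with $M_i'=gM_i$ for all $i$, if $A'=A$, and if $a_i'=a_i$ whenever $M_i\ne0$. When all poses are nonzero, this says that $x$ and $x'$ lie in the same $G$-orbit.

\begin{lemma}\label{lm:inv}
If $x\sim x'$, then a bias-free network that is defined at $x$ is defined at $x'$ and has the same output activations there.
\end{lemma}
\begin{proof}
Capsules with zero pose cast identical votes, so they have identical $R_{ij}$ in every iteration. Their activations therefore enter the first layer only through their sum. We may thus assume $a_i'=a_i$ for all $i$.

The votes become $gV_{ij}$. Suppose that $R_{ij}$ is unchanged at the start of an iteration, as it is in the first. Then $S_j$ and $w_{ij}$ are unchanged, and $\mu_j$ becomes $g\mu_j$. The standard deviations in row $\alpha$ are multiplied by $|d_\alpha|$, and the rows are permuted. So $L_j$ changes by $n\log|d_1\cdots d_n|=0$, and the terms of the sum in $p_{ij}$ are permuted. Hence $\hat a_j$, $p_{ij}$ and the next $R_{ij}$ are unchanged. The layer outputs $(\hat a_j,g\mu_j)$, and the argument repeats in the next layer.
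\end{proof}

The converse takes three steps. Two layers compute vectors that determine the input up to $\sim$. Four more layers multiply these vectors by arbitrary invariant functions. The last layer turns the products into prescribed activations.

A \emph{signal} is a continuous map $K\to\R^n$. For $\varepsilon=0$, a \emph{carrier} is a signal none of whose entries vanishes anywhere on $K$. For $\varepsilon>0$, every signal counts as a carrier. A set $\mathcal Y$ of signals is \emph{available at depth $\ell$} if the following holds for all $y_1,\dots,y_J\in\spn\mathcal Y$, every carrier $c\in\spn\mathcal Y$ and every $\eta>0$. There are a depth-$\ell$ network with $J$ top capsules and a matrix $U$ such that, on $K$,
\[
|\hat a_j-1|<\eta,\qquad\|\mu_jU-(y_j,c,0,\dots,0)\|<\eta,
\]
where the last matrix is given by its columns. All available sets used below contain a carrier. We use two consequences of the definition throughout.
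\begin{itemize}
\item \emph{Limits.} If every finite subset of $\mathcal Y$ can be approximated arbitrarily well from spans of sets available at depth $\ell$, then $\mathcal Y$ is available at depth $\ell$. Note that a signal close to a carrier is a carrier.
\item \emph{Substitution.} When we add layers on top of an available set, we may treat their inputs as exactly $(1,(y_i,c,0,\dots,0))$. Indeed, $U$ can be absorbed into the next weights. Once the new layers are fixed, they are defined and uniformly continuous near the compact set of these exact inputs, and $\eta$ is chosen afterwards.
\end{itemize}
In Lemmas~\ref{lm:linear} to~\ref{lm:probe}, the capsules $(a_i,M_i)$ may be any continuous functions of $x\in K$ with $a_i>0$.

\begin{lemma}\label{lm:linear}
The signals $\pi_iM_iv$, for $i<I$ and $v\in\R^n$, are available one layer higher. In particular, availability at depth $\ell$ implies availability at depth $\ell+1$.
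\end{lemma}
\begin{proof}
Write $c=\sum_i\pi_iM_i\theta_i$ and $y_j=\sum_i\pi_iM_iv_{ij}$, with $\theta_I=v_{Ij}=0$. Take
\[
W_{ij}=\theta_i\one^\top+\tau v_{ij}e_1^\top,\qquad\kappa_j=0,\qquad\beta_j=\beta.
\]
The layer is defined at $\tau=0$ even if $\varepsilon=0$, because capsule $I$ votes $0$ while the mean vote $c\one^\top$ has no zero entry. At $\tau=0$ all upper-level capsules are identical, so $w_{ij}=\pi_i$ in every iteration. Fix $\beta$ so large that their activations are close to $1$. As $\tau\to0$,
\[
\mu_j\frac{e_1-e_2}{\tau}=\sum_i w_{ij}M_iv_{ij}\to y_j,\qquad\mu_je_2=\sum_i w_{ij}M_i\theta_i\to c.
\]
For the last claim, substitute the desired list together with one spare capsule.
\end{proof}

For $\theta=(\theta_1,\dots,\theta_I)\in(\R^n)^I$, an upper-level capsule has \emph{type $\theta$} if its weights are $\theta_i\one^\top$. \emph{Saturated routing} is the routing recursion with every $\hat a_j$ replaced by $1$ in the update of $R_{ij}$.

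\begin{lemma}\label{lm:read}
Consider a layer, defined on $K$, in which every capsule has a type. Let $w_{ij},S_j,L_j$ be the values in the last iteration of saturated routing. For each $j$ choose an index $i(j)$, a vector $v_j$ and a number $\kappa_j$. Then the signals
\[
y_j=w_{i(j)j}M_{i(j)}v_j\qquad\text{and}\qquad\exp\bigl(\lambda S_j(\kappa_j+L_j)/3\bigr)\,y_j
\]
are available two layers higher.
\end{lemma}
\begin{proof}
Replace each capsule by three copies. Under saturated routing this preserves $w_{ij}$ and $L_j$ and divides $S_j$ by $3$. In all copies of $j$, use $\kappa_j$ and add $\tau v_je_1^\top$ to $W_{i(j)j}$. Give the first copy $\lambda\beta=-\log\delta$ and the other two $\lambda\beta=-2\log\delta$. As $\tau,\delta\downarrow0$, induction over the iterations shows that all activations tend to $1$ and that the routing tends to the saturated routing.

The factor $\hat a_j$ cancels from $w_{ij}$. So the three copies have exactly the same weights $\tilde w_{ij}$ and the same pose $\mu_j$, and
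\[
\tilde y_j:=\mu_j(e_1-e_2)/\tau=\tilde w_{i(j)j}M_{i(j)}v_j\to y_j.
\]
Since $e^z(1-\logistic z)\to1$ as $z\to\infty$, the activations of the first two copies satisfy
\[
(\hat a_{j,2}-\hat a_{j,1})/\delta\to\exp\bigl(\lambda S_j(\kappa_j+L_j)/3\bigr).
\]
The total activation $\hat A$ tends to $3J$. Apply Lemma~\ref{lm:linear} with one of the third copies as the last capsule. It makes $\hat a_{j,2}\tilde y_j/\hat A$ and $(\hat a_{j,2}-\hat a_{j,1})\tilde y_j/(\delta\hat A)$ available, and we pass to the limit.
\end{proof}

Next we remove the competition by adding many identical capsules. Fix a \emph{background} type $\theta^0$ that is defined on $K$. Let $p_i^0$ be its values $p_{ij}$ computed with the weights $\pi_i$. For any type $\theta$ defined on $K$, start with $w_i=\pi_i$ and $s=A$. Then repeat $r-1$ times: compute the values $p_i$ of type $\theta$ from the weights $w_i$, and update
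\[
s\gets\sum_i a_i\frac{p_i}{p_i^0},\qquad w_i\gets\frac{a_ip_i}{s\,p_i^0}.
\]
Call the results $s^\theta>0$ and $w_i^\theta>0$, and let $L^\theta$ be computed from these final weights. For $\theta=\theta^0$ we get $w_i^\theta=\pi_i$ and $s^\theta=A$. Let $\theta(i,v)$ be the type with $\theta_i=v$ and all other components zero. For this type,
\begin{equation}\label{eq:single}
L^\theta=\frac n2\sum_{\alpha=1}^n\log\bigl(\varepsilon+w(1-w)(M_iv)_\alpha^2\bigr),\qquad w=w_i^\theta\in(0,1).
\end{equation}

\begin{lemma}\label{lm:probe}
For a fixed background, the set of all signals $w_i^\theta M_iv$, $s^\theta w_i^\theta M_iv$ and $s^\theta L^\theta w_i^\theta M_iv$ is available two layers higher.
\end{lemma}
\begin{proof}
Take finitely many choices of $(\theta,i,v,\kappa)$ with $\kappa\in\{0,1\}$, and one capsule for each. Add $N$ capsules of type $\theta^0$ and run saturated routing. We claim that in every iteration, as $N\to\infty$, the added capsules satisfy $NR_{ij}\to1$, and the others satisfy $Na_iR_{ij}\to sw_i$ with the current values of the recursion above.

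This holds initially because $N/J\to1$. If it holds in one iteration, then $p_{ij}$ tends to $p_i^0$ for the added capsules and to $p_i$ for the others. Hence $\sum_l p_{il}=N(p_i^0+o(1))$, which gives the claim in the next iteration.

It follows that $NS_j\to s^\theta$, $w_{ij}\to w_i^\theta$ and $L_j\to L^\theta$. The signals of Lemma~\ref{lm:read} therefore satisfy
\[
y_j\to w_i^\theta M_iv,\qquad\frac{3N}{\lambda}\bigl(e^{\lambda S_j(\kappa+L_j)/3}-1\bigr)y_j\to s^\theta(\kappa+L^\theta)w_i^\theta M_iv.\qedhere
\]
\end{proof}

The \emph{profile} $[y]$ of a vector $y\in\R^n$ is the multiset $\{|y_1|,\dots,|y_n|\}$ if $\varepsilon>0$, and the number $|y_1\cdots y_n|$ if $\varepsilon=0$. If $[y]$ is not the profile of $0$, then $[y]$ and $[ty]$ together determine $|t|$.

\begin{lemma}\label{lm:separate}
There is an open set $\Omega$ of regular inputs with the following property. For every compact $K\subset\Omega$ there is a finite list $Y$ of at least two carriers, available at depth $2$ and without a common zero, such that for $x,x'\in K$
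\[
[y(x)]=[y(x')]\text{ for all }y\in Y\quad\Longrightarrow\quad x\sim x'.
\]
For $\varepsilon>0$, $\Omega$ is the set of all regular inputs. For $\varepsilon=0$ and any Borel probability measure $\nu$ on the regular inputs, $\Omega$ can be chosen with $\nu(\Omega)=1$.
\end{lemma}
\begin{proof}
Let $\xi_1,\dots,\xi_n\in\R^{nI}$ be the rows of $(\pi_1M_1,\dots,\pi_IM_I)$. The signal $y^\theta=\sum_i\pi_iM_i\theta_i$ has entries $\xi_\alpha\cdot\theta$. Let $T\subset\R^{nI}$ be a finite set on which no nonzero polynomial of degree at most $2n$ vanishes identically. Almost every set of a sufficiently large fixed size has this property.

For $\varepsilon>0$, put $\mathcal V=\{e_1,\dots,e_n\}$ and $\theta^0=0$. For $\varepsilon=0$, put $\mathcal V=\{v\}$ and $\theta^0=\theta(1,v)$, and let $\Omega$ be the set where no entry of any $M_iv$ or any $y^\theta$, $\theta\in T$, vanishes. Each regular input lies in $\Omega$ for Lebesgue-almost all $(v,T)$. By Fubini's theorem we can choose $(v,T)$ with $\nu(\Omega)=1$.

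Let $Y$ consist of the $y^\theta$ with $\theta\in T$ and, for each $i$ and $v\in\mathcal V$, of
\[
\pi_iM_iv,\qquad A\pi_iM_iv,\qquad wM_iv,\qquad swM_iv,\qquad(C+L)swM_iv.
\]
Here $w,s,L$ are $w_i^\theta,s^\theta,L^\theta$ for $\theta=\theta(i,v)$, and the constant $C$ makes $C+L$ positive on $K$. These are carriers without a common zero, and they are available by Lemma~\ref{lm:probe}.

Suppose that all profiles agree at $x$ and $x'$. The first signals show that $M_i=0$ if and only if $M_i'=0$. If $M_i\ne0$, which holds for some $i$, pick $v\in\mathcal V$ with $M_iv\ne0$. Comparing the five profiles shows that $A$, $w/\pi_i$, $s$ and $L$ agree at $x$ and $x'$. With $y=wM_iv$, equation \eqref{eq:single} reads
\[
L=\frac n2\sum_\alpha\log\Bigl(\varepsilon+\frac{1-w}{w}\,y_\alpha^2\Bigr).
\]
The right side depends only on $[y]$ and $w$, and it is strictly decreasing in $w$. So $w$ agrees, and hence so do $\pi_i$ and $a_i$.

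If $\varepsilon>0$, the profile of $y^\theta$ determines $\prod_\alpha(z-\xi_\alpha\cdot\theta)(z+\xi_\alpha\cdot\theta)$ as a polynomial in $z$. If $\varepsilon=0$, it determines $\prod_\alpha(\xi_\alpha\cdot\theta)^2$, and no $\xi_\alpha$ is zero. By the choice of $T$, the respective products for $x$ and $x'$ agree for all $\theta$. By unique factorization of polynomials, the rows $\xi_\alpha'$ are a permutation of multiples $d_\alpha\xi_\alpha$. In the first case $d_\alpha=\pm1$, and in the second $\prod_\alpha d_\alpha^2=1$. Thus $\pi_i'M_i'=g\pi_iM_i$ for one $g\in G$ and all $i$, and $x\sim x'$.
\end{proof}

The next layer has many inputs whose individual effects are small. We use it for the output, and for $\varepsilon>0$ also as a hidden layer.

\begin{lemma}\label{lm:cost}
Let $\mathcal Y$ be available and let $u_1,\dots,u_J\in C(K)$. If $\varepsilon>0$, assume that $u_j=C_j+\sum_{m=1}^d\|y_{jm}\|^2$ with constants $C_j$ and $y_{jm}\in\spn\mathcal Y$. If $\varepsilon=0$, assume that $c,u_1c,\dots,u_Jc\in\spn\mathcal Y$ for a signal $c$ with $[c]=1$. Then there is a sequence of layers on top of $\mathcal Y$, each with $J$ capsules that have types and parameters $\kappa_j$, with the following property under both ordinary and saturated routing.

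Suppose that at the start of an iteration $R_{ij}\to\rho_j$ uniformly in $i$, with $\rho_j$ continuous and positive. Then in this iteration
\[
S_j(\kappa_j+L_j)\to\rho_ju_j,\qquad Iw_{ij}\to1,
\]
and all $p_{ij}$ tend to the same positive constant, uniformly in $i$. For $\varepsilon>0$, a fixed number of further inputs that vote $0$ may be added.
\end{lemma}
\begin{proof}
The sequence is indexed by $N\to\infty$. All inputs have activation $1$, and those with nonzero votes come in pairs that cast opposite votes. By induction over the iterations, the members of a pair have equal $R_{ij}$, and $\mu_j=0$. The hypothesis gives $S_j/I\to\rho_j$ and $Iw_{ij}\to1$.

Let $\varepsilon>0$. For each $(j,m)$ take $N$ pairs with signal $y_{jm}$. They vote $\pm\sqrt{\varepsilon/(nN)}\,y_{jm}\one^\top$ for $j$ and $0$ for the other capsules. Put $\kappa_j=C_j/I-\frac{n^2}{2}\log\varepsilon$. The variances of capsule $j$ in row $\alpha$ equal $\varepsilon(1+\Delta_\alpha)$, where
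\[
\Delta_\alpha=O(1/N),\qquad S_j\Delta_\alpha\to\frac{2\rho_j}{n}\sum_m(y_{jm})_\alpha^2.
\]
Since $\kappa_j+L_j=C_j/I+\frac n2\sum_\alpha\log(1+\Delta_\alpha)$, the first limit follows. All votes tend to $0$, so $p_{ij}\to\varepsilon^{-n^2/2}$.

Let $\varepsilon=0$. For each $j$ take $N$ pairs with pose $(u_jc,c,0,\dots,0)$. They vote $\pm(1+u_j/(2n^2N))c\one^\top$ for $j$ and $\pm c\one^\top$ for the other capsules. Put $\kappa_j=0$. For large $N$ the layer is defined on $K$. The variances in row $\alpha$ equal $c_\alpha^2(1+\Delta)$, where $\Delta=O(1/N)$ and $S_j\Delta\to2\rho_ju_j/n^2$. Because $[c]=1$, we have $L_j=\frac{n^2}{2}\log(1+\Delta)$. This gives the first limit, and $p_{ij}\to e^{-n^2/2}$.
\end{proof}

Given a list $Y=(y_1,\dots,y_d)$ of signals, call $\psi\in C(K)$ \emph{admissible} if $\psi(x)=\psi(x')$ whenever all members of $Y$ have equal profiles at $x$ and $x'$.

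\begin{lemma}\label{lm:algebra}
Let $Y$ be a list of $d\ge2$ carriers available at depth $2$. Then the signals $\psi y_m$ with $\psi$ admissible are available at depth $6$, where $m$ ranges over $1,\dots,d$ if $\varepsilon>0$ and $m=1$ if $\varepsilon=0$.
\end{lemma}
\begin{proof}
Substitute $d$ capsules with first columns $y_1,\dots,y_d$. We read only these columns.

\emph{The case $\varepsilon>0$.} Apply Lemma~\ref{lm:probe} with background $0$, the types $\theta(m,te_1)$ for $t\ge0$, and $v=e_1$. Let $\mathcal Z$ be the span of the resulting signals. It is available at depth $4$ and contains $Y$.

The norms $\|z(x)\|$, $z\in\mathcal Z$, determine each profile $[y_m(x)]$. This is clear if $y_m(x)=0$. Otherwise their ratios give $w=w_m^\theta$, $s^\theta$, $|L^\theta|$ and $|1+L^\theta|$, and hence $L^\theta$, for every $t$. By \eqref{eq:single} they give the value of the polynomial $\prod_\alpha(\varepsilon+X(y_m)_\alpha^2)$ at $X=w(1-w)t^2$. These numbers are positive and tend to $0$ as $t\downarrow0$, so there are infinitely many of them. They determine the polynomial and thus the profile.

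The functions $\exp(\|z_1\|^2+\dots+\|z_q\|^2)$, with $q\ge1$ and $z_1,\dots,z_q\in\mathcal Z$, span a unital algebra. By Stone--Weierstrass, its closure contains every admissible function. Take any $J$ of these exponentials, and for each a member $y$ of $Y$. After rescaling the $z$'s, we can write the exponentials as $\exp(\lambda u_j/(3J))$ with $u_j$ as in Lemma~\ref{lm:cost}. Add the members of $Y$ as inputs that vote $0$. Under saturated routing, that lemma gives $R_{ij}\to1/J$ in every iteration, by induction. Apply Lemma~\ref{lm:read}, letting $i(j)$ be the added input that holds the chosen $y$ and $v_j=e_1$. Multiplied by $I$, its second signal tends to $\exp(\lambda u_j/(3J))y$. So all these products are available at depth $6$, and the claim follows by taking limits of linear combinations.

\emph{The case $\varepsilon=0$.} Use the background $\theta(1,e_1)$ and the types $\theta=\theta(m,e_1)$. For such a type, each quotient $(V_i^h-\mu^h)^2/(\sigma^h)^2$ equals $(1-w_m)/w_m$ if $i=m$, and $w_m/(1-w_m)$ otherwise. So $p_i$ is $[y_m]^{-n}$ times a function of $i$ and $w_m$. By induction the weights do not depend on $x$, and
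\begin{equation}\label{eq:scalar}
L^\theta=n\log[y_m]+\text{const},\qquad
s^\theta=\begin{cases}d&\text{if }r=1,\\ \text{const}\cdot([y_1]/[y_m])^n&\text{if }r\ge2,\end{cases}
\end{equation}
where the last constant is positive. Let $\mathcal F$ be the span of $1$ and of these functions $s^\theta$ and $s^\theta L^\theta$. Its values determine all profiles. By Lemma~\ref{lm:probe} with $i=1$, the signals $\varphi y_1$, $\varphi\in\mathcal F$, are available at depth $4$.

Repeat this step with any finite list $y_1,\varphi_2y_1,\varphi_3y_1,\dots$, where the $\varphi_m\in\mathcal F$ are positive. Since $[\varphi y_1]=\varphi^n[y_1]$, equation \eqref{eq:scalar} shows that $y_1$ and all $H(\varphi)y_1$ with positive $\varphi\in\mathcal F$ are available at depth $6$. Here $H(t)=t^{-n^2}$ if $r\ge2$, using $s^\theta$, and $H(t)=\log t$ if $r=1$, using $L^\theta-L^{\theta^0}$.

No Taylor coefficient of $H$ at $1$ of positive order vanishes. Expand $H(1+\tau\varphi)$ for arbitrary $\varphi\in\mathcal F$ and small $\tau$, as in Lemma~\ref{lm:odd}. This shows that the closed span of $1$ and these functions contains every power of $\varphi$. By polarization it contains the algebra generated by $\mathcal F$, and by Stone--Weierstrass every admissible function.
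\end{proof}

The $k$ output capsules still compete with each other. The next lemma inverts the effect of this competition.

\begin{lemma}\label{lm:gain}
For $\beta\in\R$ and $u\in\R^k$, define
\[
\rho_j^{(1)}=\frac1k,\qquad z_j^{(t)}=\lambda(\beta-\rho_j^{(t)}u_j),\qquad\rho_j^{(t+1)}=\frac{\logistic z_j^{(t)}}{\sum_l\logistic z_l^{(t)}}.
\]
For every compact $Z\subset\R^k$ and $\eta>0$, there are $\beta$ and a continuous map $\zeta\mapsto u$ on $Z$ such that $\|z^{(r)}-\zeta\|<\eta$ for all $\zeta\in Z$.
\end{lemma}
\begin{proof}
Write $\zeta=\bar\zeta\one+\zeta^\circ$, where the entries of $\zeta^\circ$ sum to zero, and put $q=1-\logistic\bar\zeta$. For a large constant $B$, set
\[
\omega=\bar\zeta\one+(-qB)^{1-r}\zeta^\circ,\qquad\lambda\beta=B,\qquad\lambda u_j=k(B-\omega_j).
\]
Then $z_j^{(t)}=\omega_j-(k\rho_j^{(t)}-1)(B-\omega_j)$. We claim that for $1\le t\le r$, uniformly on $Z$,
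\[
z^{(t)}=\bar\zeta\one+(-qB)^{t-r}\bigl(\zeta^\circ+O(1/B)\bigr).
\]
This holds for $t=1$, where $z^{(1)}=\omega$. Suppose that it holds for some $t<r$. Then $\Delta=z^{(t)}-\bar\zeta\one=O(B^{t-r})=O(1/B)$. The logarithmic derivative of the logistic function at $\bar\zeta$ is $q$, which is bounded away from $0$ on $Z$. Hence
\[
k\rho_j^{(t+1)}-1=q\Bigl(\Delta_j-\frac1k\sum_l\Delta_l\Bigr)+O(\|\Delta\|^2)=q(-qB)^{t-r}\bigl(\zeta_j^\circ+O(1/B)\bigr).
\]
Multiply by $-(B-\omega_j)=-B+O(1)$ and add $\omega_j=\bar\zeta+O(B^{1-r})$. This gives the claim for $t+1$. For $t=r$ it says that $z^{(r)}=\zeta+O(1/B)$.
\end{proof}

\begin{lemma}\label{lm:output}
Let $Y$ be as in Lemma~\ref{lm:algebra} and have no common zero. Then every $f:K\to[0,1]^k$ with admissible components is approximable at every depth $\ell\ge7$.
\end{lemma}
\begin{proof}
After shrinking $f$ slightly towards $1/2$, we may write $f_j=\logistic\zeta_j$ with $\zeta_j$ admissible. Lemma~\ref{lm:gain} provides $\beta$ and admissible functions $u_j$ for which $z^{(r)}$ is close to $\zeta$. If $\varepsilon>0$, choose $C_j<\min u_j$ and put
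\[
y_{jm}=\Bigl(\frac{u_j-C_j}{\sum_l\|y_l\|^2}\Bigr)^{1/2}y_m.
\]
If $\varepsilon=0$, put $c=[y_1]^{-1/n}y_1$. By Lemmas~\ref{lm:algebra} and~\ref{lm:linear}, the signals required in Lemma~\ref{lm:cost} are available at depth $\ell-1$. Use the layers of that lemma with $J=k$ and $\beta_j=\beta$. By induction over the iterations $t$, we have $R_{ij}\to\rho_j^{(t)}$ and $\hat a_j\to\logistic z_j^{(t)}$. The case $t=r$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:em}
If $\varepsilon>0$, let $\Omega$ be the set of regular inputs. If $\varepsilon=0$, let $\nu$ be any Borel probability measure on the regular inputs, and let $\Omega$ be the open set with $\nu(\Omega)=1$ from Lemma~\ref{lm:separate}. Let $K\subset\Omega$ be compact and $\ell\ge7$. A continuous $f:K\to[0,1]^k$ is approximable at depth $\ell$ by bias-free EM-routing networks if and only if
\[
f(x)=f(x')\qquad\text{for all }x,x'\in K\text{ with }x\sim x'.
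\]
The condition remains necessary if the depth is unbounded. In particular, for every $\varepsilon\ge0$, two regular inputs are indistinguishable by all bias-free networks if and only if $x\sim x'$.
\end{theorem}
\begin{proof}
Necessity follows from Lemma~\ref{lm:inv}. If the condition holds, the components of $f$ are admissible for the list of Lemma~\ref{lm:separate}, and Lemma~\ref{lm:output} applies. For the last statement, take $K=\{x,x'\}$ and let $\nu$ be uniform on $K$.
\end{proof}

Some restriction on $K$ is needed in both cases. For $\varepsilon=0$, no network is defined on all regular inputs: a variance vanishes if the first row of each $M_i$ is orthogonal to the first column of $W_{i1}$. For $\varepsilon>0$ and $r=1$, consider inputs whose poses all vanish. The output logits are then affine functions of the total activation of the preceding layer, so they are confined to a line in $\R^k$.

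\section{Universality of RBA and EM-routing with a bias}\label{sec:bias}

\subsection{Routing-by-agreement}
Following \cite{peer}, we add a learned vector to each preactivation $s_j$. We use the following theorem \cite{leshno}: if $\chi:\R\to\R$ is continuous and not a polynomial, then the functions $\chi(w\cdot x+b)$ span a dense subspace of $C(K)$ for every compact $K\subset\R^D$.

\begin{theorem}\label{thm:rbabias}
With a bias, RBA networks of any depth $\ell\ge2$ and any output dimension approximate every continuous $f:K\to[0,1]^k$ on every compact $K$. This fails at depth $1$.
\end{theorem}
\begin{proof}
Estimate \eqref{eq:uniform} is unaffected by the bias. Lemma~\ref{lm:rbalayer}(a) extends to affine $h_j$ by using the bias $\tau h_j(0)e_1$. In part (b), a constant may be added inside $\sq$. So at depth $\ell-1$ the functions $|h|h$ with $h$ affine are available if $\ell=2$, and the functions $\phi(w\cdot E+b)$ are available if $\ell\ge3$. Both families span a dense subspace of $C(K)$. Approximate $\sq^{-1}((1-t)f_je_1)$, apply part (b), and let $t\downarrow0$.

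At depth $1$ with $k=1$, the activation is an increasing function of $\|Wx+b\|$. Its value at the midpoint of a segment is at most the larger of its values at the endpoints. This property passes to limits.
\end{proof}

\subsection{EM-routing}
The proposal of \cite{peer} is to use the votes $V_{ij}=M_iW_{ij}+B_j$, where we take $B_j$ to be a learned matrix. This shifts $\mu_j$ by $B_j$ and preserves all differences $V_{ij}-\mu_j$. Hence it does not change the activations of its own layer, and a network of depth $1$ still obeys Lemma~\ref{lm:inv}. The bias takes effect only through later layers.

\begin{theorem}\label{thm:embias}
Let $K$ and $\ell$ be as in Theorem~\ref{thm:em}. With a bias, a continuous $f:K\to[0,1]^k$ is approximable at depth $\ell$ if and only if $f(x)=f(x')$ whenever $x\sim x'$ holds with $g=\mathrm{Id}$. In particular, if no input in $K$ has a zero pose, then every continuous $f$ is approximable.
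\end{theorem}
\begin{proof}
Capsules with zero pose still cast identical votes. So the first paragraph of the proof of Lemma~\ref{lm:inv} gives necessity.

For sufficiency, note that Lemmas~\ref{lm:algebra} and~\ref{lm:output} use the depth-$2$ network only through its activations and the first columns $\mu_jUe_1$. We have $Ue_1\ne0$ once these columns are close to a list without a common zero. A bias in the second layer can therefore add any constant vector $B_jUe_1$ to the $j$-th of these columns without changing an activation. Hence both lemmas apply to the list of Lemma~\ref{lm:separate} enlarged by
\[
y^\theta+C\one\quad\text{and}\quad y^\theta+C\one+e_\alpha\qquad(\theta\in T,\ 1\le\alpha\le n),
\]
where the constant $C$ makes all entries positive on $K$.

Put $t=y_\alpha^\theta+C$. For $\varepsilon>0$, the squared norms of these two signals differ by $2t+1$. For $\varepsilon=0$, the ratio of their profiles is $1+1/t$. So the profiles determine every $y^\theta$. Since $T$ spans $\R^{nI}$, they determine every $\pi_iM_i$. Equal profiles thus imply both $x\sim x'$ and $M_i=M_i'$ for all $i$. The components of $f$ are therefore admissible.
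\end{proof}

\section{Evaluation on specific tasks}\label{sec:tasks}
The theorems decide the following tasks for all widths and depths at once. We report no experiments.

\subsection{Classifying the norm of a vector}
Let $K_1,\dots,K_k$, with $k\ge2$, be disjoint compact sets with $K_j=-K_j$. A network classifies them if activation $j$ is strictly the largest on $K_j$. \emph{Some bias-free RBA network classifies them if and only if $\gamma(K_j)\le m$ for all $j$.} Indeed, the odd map $v_j$ cannot vanish on $K_j$, and the converse is Theorem~\ref{thm:rba} for the indicator functions.

By the Borsuk--Ulam theorem, an odd continuous map from a sphere about the origin of $\R^D$ to $\R^m$ has a zero if $m<D$. Such a sphere therefore has genus $D$. Two of these spheres can thus be classified exactly when $m\ge D$, although the labels are even. For comparison, the routing layer of \cite{sabour} has $m=16$ and $D=9216$. The obstruction concerns correctness on the whole sphere, since a finite symmetric set that avoids $0$ has genus at most $1$.

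\subsection{Detecting a change of viewpoint}
Let the poses be invertible $4\times4$ matrices in homogeneous coordinates. A change of viewpoint multiplies all of them on the left by one invertible matrix $g$. By Theorem~\ref{thm:em}, \emph{some bias-free EM-routing network detects the change if and only if $g\notin G$.} A quarter turn about a coordinate axis is never detected, while an eighth turn or a translation can be detected. Moreover, $G$ contains the row permutations, which preserve nonnegativity. Unlike the sign symmetry, this limitation therefore persists when all input poses have nonnegative entries, for example after a ReLU.

\section{Conclusion}\label{sec:conclusion}
The sign symmetry found in \cite{peer} is one part of the limitation of bias-free capsule networks. For RBA, the remaining part is a bound on the genus by the output dimension. For EM-routing, it is invariance under a larger group, together with the merging of capsules with zero pose. On the domains described above these conditions are also sufficient, and a bias removes all of them except the merging. Our constructions give no bounds on the width or on the size of the weights, and they say nothing about training. We leave open whether the depths three and seven can be lowered.

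\end{document}
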